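\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
{\theorembodyfont{\rmfamily}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
}
\numberwithin{equation}{section}

\def\qed{\hfill$\Box$\medskip}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\ind{{\bf 1}}
\def\A{{\mathcal A}}
\def\Fb{\bar F}

\begin{document}
\title{\bf Optimal Heavy-Tailed Limits for Medium Size Jobs\\ with and without Size Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an M/G/1 queue with load $\rho<1$ and regularly varying job sizes $B$ of index $\alpha>1$, and put a job in class $k$ if exactly $k$ of the $m$ preceding jobs are larger. Jelenkovi\'c, Kang and Tan showed that the sojourn time tail of class $k$ is that of a job served alone at rate $1-\rho$ under shortest remaining processing time first (SRPT), and at rate $(1-\rho)/(k+1)$ under processor sharing (PS). We find the best possible rate among all stationary policies that keep the tail of each class $k$ of order $\Pr[B>x]^{k+1}$. It equals $1-\rho_k$, where $\rho_k$ is the load of classes $k,\dots,m$, and comparison scheduling with PS inside the classes attains it for all $k$ at once. Thus a scheduler that was proposed as an approximation of SRPT matches the tail constant of SRPT for class $0$ and strictly improves it for every other class.

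We also find the limits for blind policies, which do not know job sizes. For each $k\ge1$ the supremum of their rates is given by a variational formula, and it too exceeds the rate of SRPT. If the tail orders are required for every $m$, then $1-\rho$ is optimal, but a simple blind policy attains it. If, in addition, the job is placed at a random position in its comparison window, then the PS rate $(1-\rho)/(k+1)$ is optimal among blind policies.

\vspace{0.4cm}
\noindent\textbf{Keywords}: Comparison scheduling, medium size jobs, tail optimality, lower bounds, blind scheduling, processor sharing, shortest remaining processing time first, heavy tails
\end{abstract}

\section*{Introduction}

When job sizes have a power law tail, several quite different schedulers have the same sojourn time asymptotics. Under processor sharing (PS), foreground background processor sharing (FBPS) and shortest remaining processing time first (SRPT), the sojourn time $V$ in the M/G/1 queue satisfies $\Pr[V>x]\sim\Pr[B>(1-\rho)x]$; see \cite{ZB00,NQ02,JM03,NWZ08}. No policy does better. This follows from the work of \cite{WZ12}, as observed in Appendix~A of \cite{YS24}. Optimal tails for several servers have recently been found by \cite{LHS26a,LHS26b}.

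To tell these schedulers apart, \cite{JKT08} introduced conditional limits. A job belongs to class $k$ if exactly $k$ of the $m$ preceding jobs are larger, and the classes $k\ge1$ represent medium size jobs. They proved that the sojourn time tail of class $k$ is of order $\Pr[B>x]^{k+1}$, with the constant that would result from service in isolation at rate $1-\rho$ under SRPT, and at rate $(1-\rho)/(k+1)$ under PS and FBPS. They also proposed \emph{comparison scheduling}, which gives static priority to the classes with larger indices, as a simple approximation of SRPT. For this scheduler they derived the workload asymptotics, and left open the sojourn times when a class is served by PS or FBPS. Simulations of the scheduler and of a variant appear in \cite{JKT07} and \cite{MD17}. To our knowledge, the rates of SRPT have remained the best known, and matching lower bounds have been available only for the unconditional tail.

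In this paper we determine how far the conditional limits can be improved. One class can always be helped at the expense of the others, so we call a policy \emph{admissible} for the window $m$ if it keeps the tail of every class $k$ of order $\Pr[B>x]^{k+1}$. Theorem~\ref{th:fixed} shows that the best rate for class $k$ is then $1-\rho_k$, where $\rho_k$ is the load of classes $k,\dots,m$, even for policies that know the future. Comparison scheduling attains all these rates simultaneously, with PS, FBPS or SRPT inside the classes. Since $\rho_k<\rho$ for $k\ge1$, it is better than the discipline it was meant to approximate, by a factor in the tail that grows without bound as $\rho\uparrow1$. SRPT becomes optimal when admissibility is required for all windows (Theorem~\ref{th:all}).

SRPT uses job sizes, whereas PS and FBPS are blind, and one might attribute the factor $k+1$ to this difference. We show that blindness does not force it. For a fixed window, a blind policy can beat SRPT on every class $k\ge1$ and still have the optimal unconditional tail (Theorem~\ref{th:blind}). Another blind policy, which has no parameters, reproduces the limits of SRPT for all $m$ and $k$ (Theorem~\ref{th:leak}). The factor $k+1$ does become unavoidable when a job is also compared with later arrivals and all windows are required (Theorem~\ref{th:two}). For regularly varying sizes of index $\alpha>1$, the best rates for class $k$ are as follows.

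\begin{center}
\begin{tabular}{llcc}
\hline
Admissible for & Position of the job in its window & Known sizes & Blind\\
\hline
window $m$ & last & $1-\rho_k$ & $1-\rho_k^*$\\
all windows & last & $1-\rho$ & $1-\rho$\\
all windows & uniformly random & $1-\rho$ & $(1-\rho)/(k+1)$\\
\hline
\end{tabular}
\end{center}

Here $\rho_k^*$ is the least load with which a blind server can be sure to finish the jobs of classes $k,\dots,m$, and $\rho_k<\rho_k^*<\rho$ for $k\ge1$. The entry $1-\rho_k^*$ is a supremum, taken for each $k$ separately. All other entries are attained.

Our lower bounds build on an idea of \cite{WZ12}: a large job that is served too quickly makes many later jobs late. We keep track of the classes of the late jobs and, for blind policies, of what it costs to learn those classes. The upper bounds use truncation, as in \cite{JM03}. Earlier work on PS covers independent classes with different tails \citep{Zwa98}, service interruptions \citep{NQ02} and general conditions for reduced load asymptotics \citep{GRZ04}. In our setting the input of a class is correlated both with itself and with its interruptions. We handle this by a sample path argument that needs no information on the queue length distribution.

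Section~\ref{s:known} treats policies that may use job sizes, and Section~\ref{s:blind} treats blind policies. Section~\ref{s:con} concludes. The lemmas are proved in the Appendix.

\section{Optimal Limits with Known Job Sizes}\label{s:known}

\subsection{Definitions and Preliminary Results}

Job $i\in\mathbb Z$ arrives at time $T_i$ and has size $B_i>0$. The interarrival times are i.i.d.\ exponential with rate $\lambda$, and $T_0=0$. The sizes are i.i.d.\ copies of $B$, independent of the arrivals, and $\rho=\lambda\E B<1$. We write $\Fb(x)=\Pr[B>x]$ and $x\wedge y=\min(x,y)$. Asymptotic relations refer to $x\to\infty$; $f\lesssim g$ means $\limsup f/g\le1$, and $f\gtrsim g$ means $\liminf f/g\ge1$. The letter $H$ denotes a constant that does not depend on $x$ and may change from line to line.

Throughout, we assume that $\E B^\theta<\infty$ for some $\theta\in(1,2]$ and that $B$ is intermediately regularly varying, that is,
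\[
\lim_{\eta\uparrow1}\limsup_{x\to\infty}\frac{\Fb(\eta x)}{\Fb(x)}=1 .
\]
Both assumptions hold if $B\in\mathcal R_\alpha$ with $\alpha>1$, which means that $\Fb(zx)/\Fb(x)\to z^{-\alpha}$ for $z>0$. This convergence is then uniform on compact subsets of $(0,\infty)$. Intermediate regular variation implies that $\Fb(x+K)\sim\Fb(x)$ for fixed $K$ and that, for some $q$,
\begin{equation}\label{eq:potter}
\Fb(y)\le H(x/y)^q\Fb(x),\qquad 1\le y\le x;
\end{equation}
see \cite{BGT87} and \cite{Cli94}. In particular, $x^{-p}=o(\Fb(x)^{k+1})$ when $p>q(k+1)$.

Fix a window $m\ge1$. The \emph{predecessors} of job $i$ are the jobs $i-m,\dots,i-1$, and its \emph{class} $\kappa_i$ is the number of predecessors that are strictly larger. If $\tilde B_{ik}$ is the $k$th largest size of a predecessor, with $\tilde B_{i0}=\infty$, then $\kappa_i\ge k$ exactly when $B_i<\tilde B_{ik}$. Let $\A_k^{(m)}=\{\kappa_0=k\}$. More generally, for $0\le l\le m$, let $\A_k^{(m,l)}$ be the event that exactly $k$ of the jobs $l-m,\dots,l$ are strictly larger than job $0$, so that $\A_k^{(m,0)}=\A_k^{(m)}$. Lemma~1.1 of \cite{JKT08} gives
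\begin{equation}\label{eq:phi}
\Pr\left[B_0>x,\A_k^{(m,l)}\right]\sim\Phi_k(x)\triangleq\frac1{k+1}\binom mk\Fb(x)^{k+1}.
\end{equation}

\begin{definition}
A policy is a measurable rule that maps the arrival times, the sizes and an independent random seed to attained service functions $a_i(t)\le B_i$. These are nondecreasing, vanish for $t\le T_i$, and together increase by at most $t-s$ on each interval $[s,t]$. The sojourn time of job $i$ is $V_i=\inf\{t:a_i(t)=B_i\}-T_i$, and $V=V_0$. We require the sequence $(T_{i+1}-T_i,B_i,V_i)_{i\in\mathbb Z}$ to be stationary.
\end{definition}

Thus a policy may idle and may use future arrivals.

\begin{definition}
A policy protects class $k$ if $\Pr[V>x,\A_k^{(m)}]=O(\Fb(x)^{k+1})$. It is $m$-admissible if it protects the classes $0,\dots,m$, and fully admissible if it is $m$-admissible for every $m$.
\end{definition}

Since $V\ge B_0$, no smaller order is possible. We say that class $k$ has \emph{rate} $r$ if $\Pr[V>x,\A_k^{(m)}]\sim\Phi_k(rx)$.

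\subsection{Optimal Conditional Limits}

For $S\subseteq\{0,\dots,m\}$ and $k\in S$, put
\[
\rho_k(S)=\lambda\E[B_0;\ \kappa_0\in S,\ \kappa_0\ge k],\qquad \rho_k=\lambda\E[B_0;\ \kappa_0\ge k].
\]
The \emph{comparison scheduler} for $S$ gives preemptive priority to the classes in $S$, larger indices first, and serves the other classes with the remaining capacity.

\begin{theorem}\label{th:fixed}
Fix $m\ge1$ and $S\subseteq\{0,\dots,m\}$. Every policy that protects the classes in $S$ satisfies
\begin{equation}\label{eq:fixed}
\Pr\left[V>x,\A_k^{(m)}\right]\gtrsim\Phi_k\big((1-\rho_k(S))x\big),\qquad k\in S.
\end{equation}
The comparison scheduler for $S$, with PS, FBPS or SRPT inside each class, satisfies \eqref{eq:fixed} with $\sim$ in place of $\gtrsim$. In particular, the optimal rate of class $k$ among $m$-admissible policies is $1-\rho_k$.
\end{theorem}

\begin{theorem}\label{th:all}
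Every fully admissible policy satisfies, for all $m\ge 1$ and $0\le k,l\le m$,
\begin{equation}\label{eq:all}
\Pr\left[V>x,\A_k^{(m,l)}\right]\gtrsim\Phi_k\big((1-\rho)x\big).
\end{equation}
SRPT satisfies \eqref{eq:all} with $\sim$ in place of $\gtrsim$.
\end{theorem}

\begin{remark}
The rate $1-\rho_k$ has a simple explanation. If a class $k$ job with size of order $x$ takes capacity that class $j$ needs, it delays on the order of $x$ jobs of that class. This adds a term of order $x\Fb(x)^{k+1}$ to the tail of class $j$. Compared with $\Fb(x)^{j+1}$, the term is negligible for $j<k$ and dominant for $j\ge k$.
\end{remark}

\begin{remark}
For $S=\{k\}$, class $k$ is served in isolation. The proof in this case uses only that the arrivals are renewal with rate $\lambda$ and that the load of class $k$ is below the capacity. After rescaling, a class served alone by PS or FBPS with capacity $c>\lambda\E[B_0;\kappa_0=k]$ has rate $c-\lambda\E[B_0;\kappa_0=k]$. This confirms the order conjectured in Remark~4 of \cite{JKT08} and supplies the constant.
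\end{remark}

\begin{example}
Let $\Fb(x)=x^{-\alpha}$ for $x\ge1$. The $j$th largest of $m+1$ sizes has mean
\[
\frac{\Gamma(m+2)\,\Gamma(j-1/\alpha)}{\Gamma(j)\,\Gamma(m+2-1/\alpha)},
\]
which equals $(m+1)\E[B_0;\kappa_0=j-1]$. Summing over $j\le k$ gives
\[
1-\rho_k=1-\rho+\rho\prod_{j=k}^m\frac{j}{j+1-1/\alpha},\qquad 1\le k\le m .
\]
These rates stay away from zero as $\rho\uparrow1$. Take $m=3$ and $\alpha=1.44$, as in Example~1 of \cite{JKT08}, and $\rho=0.9$. The rates of classes $0,1,2,3$ are about $0.10$, $0.64$, $0.81$ and $0.92$, against $0.10$ for each class under SRPT. Already for class $1$, the tail constant is more than $200$ times smaller.
\end{example}

The proofs rest on three lemmas. The first limits the number of protected jobs that can be late after a large arrival.

\begin{lemma}\label{l:count}
Let $J$ be the set of jobs whose classes lie in a given subset of $\{0,\dots,m\}$, and suppose that $\Pr[V>x,0\in J]=O(\Fb(x)^{k+1})$. For $\gamma>0$, let $\Delta_x$ be the number of $j\in J$ with $1\le j\le\lambda x$ and $V_j>\gamma x$. Then, for fixed $i$ and $\epsilon>0$,
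\[
\E[\Delta_x;\ B_i>\epsilon x]=O\big(\Fb(x)^{k+1}\big).
\]
\end{lemma}

We state the other two lemmas in a form that will also apply to blocks of jobs. Let $\{t_i\}_{i\in\mathbb Z}$ be a renewal process of rate $\nu$ with $t_0=0$, and let $\{\xi_i\}$ be i.i.d.\ marks independent of it. Call a nonnegative sequence $Y_i=f(\xi_{i-w},\dots,\xi_i)$ \emph{local} if $f$ and $w$ are fixed and $\E Y_0^\theta<\infty$. Its load is $\rho_Y=\nu\E Y_0$.

\begin{lemma}\label{l:trunc}
If $\{Y_i\}$ is local and $\delta,p>0$, then for all sufficiently small $\epsilon>0$,
\[
\Pr\Big[\sum_{i:\,x-u\le t_i\le x}Y_i\wedge\epsilon u>(\rho_Y+\delta)u\ \text{ for some }u\ge x\Big]=O(x^{-p}).
\]
\end{lemma}

\begin{lemma}\label{l:small}
Let $\{Y_i\}$ and $\{Z_i\}$ be local, with $\rho_Y+\rho_Z<1$. Consider a work conserving queue of unit capacity in steady state. At time $t_i$ it receives at most $Z_i$ units of urgent work and at most one task, which needs at most $Y_i$ units of service. Urgent work has preemptive priority, and the tasks are served by PS, FBPS or SRPT. Then for every $p>0$ there is $\epsilon>0$ such that
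\[
\Pr[\text{task $0$ is present at time $x$},\ Y_0\le\epsilon x]=O\big(x^{-p}+\E[Z_0;Z_0>\epsilon x]\big).
\]
For PS, the condition $Y_0\le\epsilon x$ may be replaced by the condition that task $0$ has received at most $\epsilon x$ units of service by time $x$.
\end{lemma}

When $\Pr[Z_0>y]=O(\Fb(y)^{k+2})$, integration of the tail gives
\begin{equation}\label{eq:urgent}
\E[Z_0;Z_0>\epsilon x]\le H\Fb(\epsilon x)^{k+1}\E[B;B>\epsilon x]=o\big(\Fb(x)^{k+1}\big).
\end{equation}

\noindent{\bf Proof of Theorems \ref{th:fixed} and \ref{th:all}:}

\emph{1. Lower bounds.} Take a window $M\ge m$ and a set of protected classes of that window, all of index at least $k$. Let $J$ be the set of jobs in these classes and let $\rho_J=\lambda\E[B_0;0\in J]$. Given $\delta>0$, choose $K$ and $\gamma\in(0,1/2)$ with
\[
(1-2\gamma)\lambda\E[B_0;\ B_0\le K,\ 0\in J]>\rho_J-\delta/2 .
\]
Put $n=\lfloor(1-2\gamma)\lambda x\rfloor$ and
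\[
G_x=\Big\{T_n\le(1-\gamma)x,\ \sum_{2M<j\le n}B_j\ind\{j\in J,\,B_j\le K\}\ge(\rho_J-\delta/2)x\Big\}.
\]
By the law of large numbers $\Pr[G_x]\to1$, and $G_x$ is independent of $\{B_i\}_{i\le M}$.

Let $y=(1-\rho_J+\delta)x$. If $B_0>y$ and $V\le x$, the other jobs receive less than $(\rho_J-\delta)x$ units of service in $[0,x]$. On $G_x$, at least $\delta x/(2K)$ of the jobs counted in the sum are then unfinished at time $x$, and each has sojourn time above $\gamma x$. Lemma~\ref{l:count}, for the window $M$, yields
\[
\Pr[B_0>y,\ V\le x,\ G_x]\le\frac{2K}{\delta x}\E[\Delta_x;B_0>y]=o\big(\Fb(x)^{k+1}\big).
\]
Therefore
\[
\Pr\left[V>x,\A_k^{(m,l)}\right]\ge\Pr[G_x]\,\Pr\left[B_0>y,\A_k^{(m,l)}\right]-o\big(\Fb(x)^{k+1}\big)\sim\Phi_k(y).
\]
Letting $\delta\downarrow0$ gives the lower bound $\Phi_k((1-\rho_J)x)$. With $M=m$ and the classes $S\cap[k,m]$, this is \eqref{eq:fixed}. For \eqref{eq:all}, use the classes $k,\dots,M$. Since $B$ is unbounded, the $k$th largest of $B_{-1},\dots,B_{-M}$ tends to infinity almost surely, and so $\rho_J\to\rho$ as $M\to\infty$.

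\emph{2. A scheme for upper bounds.} Let $\A=\A_k^{(m,l)}$ and $0<\delta<r$. For $\epsilon>0$,
\begin{align}
\Pr[V>x,\A]&\le\Pr[B_0>(r-\delta)x,\A]+\Pr[V>x,\ B_0\le\epsilon x,\ \A]\nonumber\\
&\quad+\Pr[V>x,\ \epsilon x<B_0\le(r-\delta)x,\ \A]\nonumber\\
&\triangleq I_1(x)+I_2(x)+I_3(x).\label{eq:split}
\end{align}
By \eqref{eq:phi}, the bound $\Pr[V>x,\A]\lesssim\Phi_k(rx)$ follows if, for each $\delta$, some $\epsilon$ makes $I_2$ and $I_3$ of order $o(\Fb(x)^{k+1})$.

We split the event in $I_3$ according to its \emph{cluster} $C$, the set consisting of job $0$ and the $k$ larger jobs of the window. For fixed $C$, call an event or a random variable \emph{external} if it does not involve the sizes $B_i$, $i\in C$. All these sizes exceed $\epsilon x$, which has probability $O(\Fb(x)^{k+1})$. Hence it suffices to show that the event also forces an external event whose probability tends to zero.

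\emph{3. Comparison scheduling.} Let $k\in S$, $l=0$, $r=1-\rho_k(S)$ and $J=\{i:\kappa_i\in S,\ \kappa_i\ge k\}$. Apply Lemma~\ref{l:small} with the class $k$ jobs as tasks, so that
\[
Y_i=B_i\ind\{\kappa_i=k\},\qquad Z_i=B_i\ind\{\kappa_i\in S,\ \kappa_i>k\}.
\]
By \eqref{eq:phi} and \eqref{eq:urgent}, $I_2=o(\Fb(x)^{k+1})$ for some $\epsilon$.

For $I_3$, let $W$ be the unfinished work of $J$ just before $T_{-m}$, and define
\begin{equation}\label{eq:ext}
U=W+\sum_{-2m\le i\le m,\ i\notin C}B_i,\qquad \Sigma_x=\sum_{i>m,\ T_i\le x}B_i\ind\{i\in J\}.
\end{equation}
These variables are external, $U$ is finite and does not depend on $x$, and $\Sigma_x/x\to\rho_k(S)$ almost surely. If $U\le\epsilon x$, a job of $C\setminus\{0\}$ can have larger predecessors only among the other $k-1$ jobs of $C\setminus\{0\}$. It therefore does not belong to $J$. While job $0$ is present the server works only on $J$, so $V>x$ implies $x\le B_0+U+\Sigma_x$. Thus the event in $I_3$ forces $U>\epsilon x$ or $U+\Sigma_x\ge(\rho_k(S)+\delta)x$, and the probability of this tends to zero.

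This proves the upper bound for each $k\in S$. In particular, these classes are protected, and Step~1 gives the matching lower bound.

\emph{4. SRPT, PS and FBPS.} Now let $l$ be arbitrary. Lemma~\ref{l:small} with $Y_i=B_i$ and $Z_i=0$ handles $I_2$. Define $U$ and $\Sigma_x$ by \eqref{eq:ext} with $J=\mathbb Z$.

Under SRPT, a job $i\in C\setminus\{0\}$ can be served while job $0$ is present only if $B_i\le B_0+|T_{-m}|$. For fixed $K$,
\[
\Pr[\epsilon x<B_0<B_i\le B_0+K]=\E[\Fb(B_0)-\Fb(B_0+K);\ B_0>\epsilon x]=o\big(\Fb(x)^2\big).
\]
The other $k-1$ sizes in $C$ contribute a factor $\Fb(\epsilon x)^{k-1}$, and the external event $|T_{-m}|>K$ has arbitrarily small probability for large $K$. So this case contributes $o(\Fb(x)^{k+1})$ to $I_3$. In the remaining case $V>x$ implies $x\le B_0+U+\Sigma_x$, and the scheme applies with $r=1-\rho$. Hence SRPT is fully admissible and attains \eqref{eq:all}.

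For later use, note that under PS or FBPS no job receives more than $B_0$ units of service while job $0$ is present. Thus $V>x$ implies $x\le(k+1)B_0+U+\Sigma_x$, and these two disciplines satisfy
\begin{equation}\label{eq:ps}
\Pr\left[V>x,\A_k^{(m,l)}\right]\lesssim\Phi_k\Big(\frac{(1-\rho)x}{k+1}\Big).
\end{equation}
For $l=0$, the bounds of this step are contained in Theorem~1.2 of \cite{JKT08}. \qed

\section{Optimal Limits for Blind Schedulers}\label{s:blind}

A blind scheduler learns about the size of a job only by serving it.

\begin{definition}
A policy is blind if, for every input and every $t$, the schedule up to time $t$ does not change when the sizes of finitely many jobs $i$ that are unfinished at time $t$ are replaced by other values exceeding $a_i(t)$.
\end{definition}

The blind policies that we construct also make no use of future arrival times.

\subsection{A Fixed Window}

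A blind scheduler can safely postpone a job only after it has learned that the class of the job is low enough. The following finite problem measures the cost of doing so.

Fix $0\le k\le m$ and take jobs $1,\dots,n$ with i.i.d.\ sizes, all available at once. A \emph{screening} is a blind, possibly randomized, procedure that serves these jobs until it decides to stop. Its \emph{cost} is the total service given. A \emph{miss} is a job $i>m$ with $\kappa_i\ge k$ that is left unfinished. Let $b_k(n)$ be the infimum of the expected cost over screenings that almost surely have no misses, and put
\[
\rho_k^*=\lambda\liminf_{n\to\infty}\frac{b_k(n)}n .
\]
Clearly $\rho_0^*=\rho_0=\rho$.

\begin{theorem}\label{th:blind}
Let $1\le k\le m$. Then $\rho_k<\rho_k^*<\rho$, and the following hold.
\begin{enumerate}
\item[(i)] If $B\in\mathcal R_\alpha$ with $\alpha>1$, every blind $m$-admissible policy satisfies
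\[
\Pr\left[V>x,\A_k^{(m)}\right]\gtrsim\Phi_k\big((1-\rho_k^*)x\big).
\]
\item[(ii)] For every $0<r<1-\rho_k^*$ there is a blind $m$-admissible policy such that $\Pr[V>x]\sim\Fb((1-\rho)x)$ and
\[
\Pr\left[V>x,\A_j^{(m)}\right]\lesssim\Phi_j(rx),\qquad k\le j\le m.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With $k=1$ and $r>1-\rho$, part (ii) gives a blind policy that has the same unconditional asymptotics as SRPT and a strictly smaller tail constant for every class $j\ge1$. The policy depends on $\lambda$ and on the distribution of $B$. Explicit bounds on $\rho_k^*$ are given in \eqref{eq:explicit} below.
\end{remark}

Two more lemmas are needed. The first says that allowing a few misses saves little. The second bounds the service that a blind policy can give to a cluster of large jobs.

\begin{lemma}\label{l:miss}
For every $\delta>0$ there is a constant $H$ such that, for every $n$ and every screening of $n$ jobs,
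\[
\E[\text{cost}]+H\,\E[\text{number of misses}]\ge b_k(n)-\delta n .
\]
\end{lemma}

\begin{lemma}\label{l:cluster}
Consider a blind $m$-admissible policy and a set $C\subseteq\{0,\dots,m\}$ of $k+1$ jobs. Modify the input by replacing the sizes in $C$ with $2x$. Let $\hat a_i$ be the service that job $i$ then attains by time $x$, and let $\hat A=\sum_{i\in C}\hat a_i\le x$. Then $\limsup\E\hat A/x\le1-\rho_k^*$.
\end{lemma}

For finite $t$ and $\eta\ge0$, define
\[
u_\eta(t)=\min\{a\ge0:\ \Pr[a<B<t]\le\eta\}.
\]
Then $u_\eta(t)\uparrow u_0(t)\le t$ as $\eta\downarrow0$. A job that is unfinished after $u_0(t)$ units of service almost surely has size at least $t$.

\medskip
\noindent{\bf Proof of Theorem \ref{th:blind}:}

\emph{1. The strict inequalities.} We claim that, for every $K>0$,
\begin{equation}\label{eq:explicit}
\rho_k+\lambda\E\big[u_0(\tilde B_{0k});\ B_0\ge\tilde B_{0k}\big]\le\rho_k^*\le\rho-\lambda\E[(B-K)^+]\,\Pr[\tilde B_{0k}\le K].
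\end{equation}
Since $B$ is unbounded, both correction terms are positive when $K$ is large.

For the upper bound, give every job $B_i\wedge K$ units of service, and then finish those that have at least $k$ predecessors larger than $K$. For the lower bound, take a screening without misses, and fix its seed and all sizes except $B_i$, where $i>m$. If job $i$ is left unfinished with service $s$ for one value of $B_i$, the same happens for all values above $s$. The absence of misses then requires $s\ge u_0(\tilde B_{ik})$. So job $i$ almost surely receives at least $B_i\wedge u_0(\tilde B_{ik})$, and $\lambda$ times the mean of this variable is the left side of \eqref{eq:explicit}.

\emph{2. Lower bound.} Fix $\delta\in(0,1)$ and a set $C$ as in Lemma~\ref{l:cluster}, with $m\in C$. The event
\begin{equation}\label{eq:omega}
\Omega_x=\{T_m\le\delta x,\ B_j\le\delta x\text{ for }j\in\{0,\dots,m\}\setminus C\}
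\end{equation}
has probability tending to one. Let $E_C$ be the event that $\Omega_x$ occurs, that $B_m>\hat A+\delta x$, and that all other jobs of $C$ are strictly larger than job $m$. On $E_C$, blindness implies that the true and modified schedules agree up to time $x$. Hence $V_m>(1-\delta)x$, and also $\kappa_m=k$.

Neither $\hat A$ nor $\Omega_x$ involves the sizes in $C$. Using \eqref{eq:phi} for a window of $k$ jobs, uniform convergence on $[\delta,1+\delta]$, Jensen's inequality and Lemma~\ref{l:cluster}, we obtain
\[
\Pr[E_C]\sim\frac{\Fb(x)^{k+1}}{k+1}\,\E\Big[(\hat A/x+\delta)^{-\alpha(k+1)}\Big]\gtrsim\frac{\Fb(x)^{k+1}}{k+1}\,(1-\rho_k^*+\delta)^{-\alpha(k+1)} .
\]
The $\binom mk$ events $E_C$ are disjoint. Summing over them, using stationarity and letting $\delta\downarrow0$ proves (i).

\emph{3. Construction.} Fix $0<\eta<\min(1/2,1-\rho)$ with $r\le1-\rho_k^*-4\eta$. Choose $n>m$ and a screening of $n$ jobs without misses such that $\lambda(\E[\text{cost}]+m\E B)/n\le\rho_k^*+\eta$. Then choose $K$ with
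\begin{equation}\label{eq:K}
\lambda\E\Big[B_1;\ \max_{1\le i\le n}B_i>K\Big]\le\eta,\qquad 2(m+1)\lambda\E[B;B>K]\le\eta .
\end{equation}
Divide the jobs into blocks of $n$ consecutive arrivals, with a uniformly random offset. A block is released when its last job arrives. It then creates the following tasks, each of which spends the capacity it receives on serving jobs.
\begin{itemize}
\item The \emph{screening task} runs the chosen screening on the block, and then brings each of the first $m$ jobs up to service $B_i\wedge K$. If during the screening some job attains $K$ without finishing, the task abandons the screening and brings all $n$ jobs up to $B_i\wedge K$.
\item The \emph{filling task} brings every job of the block up to $B_i\wedge K$.
\item For each $0\le j\le m$ there is a \emph{$j$-task}. Call job $i$ \emph{$j$-active} at time $t$ if it is unfinished, $a_i(t)\ge K$, and at least $j$ of its predecessors are either unfinished or finished with size above $a_i(t)$. The $j$-task divides its capacity into equal shares, one for each $j$-active job of its block. A fraction $\eta$ of each share goes in equal parts to the unfinished predecessors of the job, if there are any, and the rest goes to the job itself. The task leaves as soon as it is entitled to service and has no $j$-active job.
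\end{itemize}
The types of tasks have preemptive priority in the following order, highest first:
\[
\text{screening},\quad m,\ m-1,\ \dots,\ k,\quad\text{filling},\quad k-1,\ \dots,\ 0 .
\]
Tasks of the same type are served by PS. This policy is blind. It never idles while a released job is unfinished, since the $0$-task of a block stays until all jobs of the block are finished.

\emph{4. Upper bound.} We first bound the work of the tasks. The screening task needs at most $nK$ units, and by \eqref{eq:K} its load is at most $\rho_k^*+2\eta$. The screening and filling tasks of a block together need at most $\sum_iB_i\wedge K$. The share of job $i$ in the $j$-task totals at most
\[
Y_{ij}=\ind\{B_i>K\}\min\Big(\frac{B_i}{1-\eta},\ \frac{m\tilde B_{ij}}{\eta}\Big).
\]
Indeed, the first amount finishes job $i$. After the second amount, all predecessors of size at most $\tilde B_{ij}$ are finished and $a_i\ge\tilde B_{ij}$, so the job is never $j$-active again. By \eqref{eq:K}, all the $Y_{ij}$ together have load at most $\eta$.

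Fix $j$. For each block, let $Y$ be the sum of its $Y_{ij}$, and let $Z$ be the above bound on the work of its tasks of higher priority. These are local sequences with respect to the release times, the mark of a block being its sizes and its seed. We have $\rho_Y+\rho_Z\le\rho+\eta<1$, and $\rho_Y+\rho_Z\le\rho_k^*+3\eta$ when $j\ge k$. Moreover $\Pr[Z>y]=O(\Fb(y)^{j+2})$, since $Y_{ij'}>y$ requires $j'+1$ sizes above $y/H$. We apply the scheme \eqref{eq:split} to class $j$ with the rate $r_j=(1-\eta)(1-\rho_Y-\rho_Z)$.

Suppose that job $0$ has class $j$ and is unfinished. Whenever the $j$-task of its block is entitled to service, job $0$ has attained $K$. The screening task ensures this if $j\ge k$, and the filling task does if $j<k$. Job $0$ is then $j$-active. So the $j$-task does not leave before job $0$, and it passes at least a fraction $1/(2n)$ of its service to job $0$. The wait for the release of the block has an exponentially decaying tail. Hence the PS case of Lemma~\ref{l:small}, applied at $x/2$, and \eqref{eq:urgent} give $I_2=o(\Fb(x)^{j+1})$ for small $\epsilon$.

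For $I_3$, fix the cluster $C$, which has $j+1$ members, and consider only the tasks with priority at least that of the $j$-tasks. Call a block central if it meets $\{-m,\dots,m\}$.
\begin{itemize}
\item The work left from earlier blocks, when the first central block is released, is at most the workload of a queue fed by their bounds $Y+Z$. This is finite and external.
\item In the central blocks, every $Y_{ij'}$ with $j'\ge j$ and $(i,j')\ne(0,j)$ is at most $H\max\{B_h:|h|\le2m+n,\ h\notin C\}$. This holds because either $i\notin C$, or job $i$ has fewer than $j'$ predecessors in $C$. The screening and filling tasks add a bounded amount.
\item The bounds $Y+Z$ of the later blocks are external, and their sum $\Sigma_x$ up to time $x$ satisfies $\Sigma_x/x\to\rho_Y+\rho_Z$.
\end{itemize}
Thus $V>x$ implies $x\le B_0/(1-\eta)+U+\Sigma_x$, where $U$ is a finite external variable that includes the wait for release. It follows that $I_3=o(\Fb(x)^{j+1})$.

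We conclude that $\Pr[V>x,\A_j^{(m)}]\lesssim\Phi_j(r_jx)$ for all $j$, so the policy is $m$-admissible. For $j\ge k$ we have $r_j\ge1-\rho_k^*-4\eta\ge r$. For $j=0$ we may instead bound $I_3$ by counting the actual work of all jobs, as in \eqref{eq:ext} with $J=\mathbb Z$, because the server does not idle between the release of job $0$ and its departure. This gives the rate $1-\rho$. Together with Theorem~\ref{th:fixed}, it shows that $\Pr[V>x]\sim\Fb((1-\rho)x)$. \qed

\subsection{All Windows}

On $\A_k^{(m)}$, job $0$ is the last member of its cluster to arrive. A blind policy can exploit this by favoring recent arrivals.

Let $h(t)=1/(2\log(e+t))$. Under \emph{leaky LIFO}, a job that has been in the system for time $t$ is served at rate $h(t)/(d(d+1))$ when $d\ge1$ newer jobs are present. The newest job receives the remaining capacity, which is at least $1/2$. Sharing the server in favor of recent arrivals is familiar from \cite{EP12}, and a reserve of capacity that vanishes for large jobs is used by \cite{LHS26b}.

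\begin{theorem}\label{th:leak}
Leaky LIFO is blind and satisfies, for all $m\ge1$ and $0\le k\le m$,
\[
\Pr\left[V>x,\A_k^{(m)}\right]\sim\Phi_k\big((1-\rho)x\big).
\]
\end{theorem}

\noindent{\bf Proof:} Blindness is clear. By Theorem~\ref{th:all}, it suffices to prove the upper bound for all $m$ and $k$. Fix $0<\delta<1-\rho$, let $c=1-\delta/2$, and choose $K$ so that $\int_0^t(1-h(s))\,ds\ge ct-K$ for all $t\ge0$. While job $j$ is present at time $t$, the older jobs together are served at rate at most $h(t-T_j)$. Hence, as long as job $j$ is present,
\begin{equation}\label{eq:leak}
\sum_{i\ge j}a_i(t)\ge c(t-T_j)-K .
\end{equation}

We first bound the number of jobs that are newer than job $0$. The variables $X_i=c(T_{i+1}-T_i)-B_i$ are i.i.d.\ with positive mean. Fix $n\ge1$, and define $R_n=0$ and $R_j=(X_j+R_{j+1})^+$ for $j<n$, so that
\[
R_j=\max_{j\le i\le n}(X_j+\dots+X_{i-1}).
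\]
If job $j\le n$ is present at time $T_n$, then \eqref{eq:leak} at the times $T_j,\dots,T_n$ gives $R_j\le K$. Choose $w$ such that, with probability at least $1/2$, we have $X_1+\dots+X_i>K$ for all $i\ge w$. After any visit of the Markov chain $R_n,R_{n-1},\dots$ to $[0,K]$, there is then probability at least $1/2$ of fewer than $w$ further visits. So the number of visits exceeds $wv$ with probability at most $2^{-v}$.

Take a union bound over $n\le2\lambda x$. Outside an event whose probability is $O(x^{-p})$ for every $p$, at most $\log^2x$ newer jobs are present at any time in $[0,x]$. In that case $V>x$ implies, for large $x$,
\[
B_0\ge\frac{x\,h(x)}{(1+\log^2x)^2}>\frac{x}{\log^6x}.
\]

Next, if $V>x$ and $B_0\le(1-\rho-\delta)x$, then \eqref{eq:leak} gives
\[
\sum_{0<T_i\le x}B_i\ge(\rho+\delta/2)x-K .
\]
This event is independent of $\{B_i\}_{i\le0}$. By Lemma~\ref{l:trunc}, its probability is at most $O(x^{-1})+\lambda x\Fb(\epsilon x)=O(x^{1-\theta})$, for a suitable $\epsilon$. Using \eqref{eq:potter} and \eqref{eq:phi}, we obtain
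\[
\Pr\left[V>x,\ B_0\le(1-\rho-\delta)x,\ \A_k^{(m)}\right]\le O(x^{-p})+Hx^{1-\theta}(\log x)^{6q(k+1)}\Fb(x)^{k+1},
\]
which is $o(\Fb(x)^{k+1})$. Adding $\Pr[B_0>(1-\rho-\delta)x,\A_k^{(m)}]$ and letting $\delta\downarrow0$ completes the proof. \qed

\subsection{Two-Sided Comparisons}

The order of arrival no longer singles out the tagged job if its position in the window is uniformly random. The corresponding tail is
\[
P_k^{(m)}(x)=\frac1{m+1}\sum_{l=0}^m\Pr\left[V>x,\A_k^{(m,l)}\right].
\]

\begin{theorem}\label{th:two}
Let $B\in\mathcal R_\alpha$ with $\alpha>1$. Every blind, fully admissible policy satisfies, for all $m\ge1$ and $0\le k\le m$,
\[
P_k^{(m)}(x)\gtrsim\Phi_k\Big(\frac{(1-\rho)x}{k+1}\Big).
\]
PS and FBPS satisfy this with $\sim$ in place of $\gtrsim$.
\end{theorem}

\begin{remark}
In view of Theorem~\ref{th:all}, not knowing the sizes multiplies the optimal tail constant in this setting by exactly $(k+1)^{\alpha(k+1)}$.
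\end{remark}

\noindent{\bf Proof:} Fix $\delta\in(0,1)$ and a set $C\subseteq\{0,\dots,m\}$ of $k+1$ jobs. Lemma~\ref{l:cluster} applies to $C$ with every window $M\ge m$. Since $\rho_k^*\ge\rho_k$, and $\rho_k\to\rho$ as the window grows, we have $\limsup\E\hat A/x\le1-\rho$.

Let $E_C$ be the event that $\Omega_x$ from \eqref{eq:omega} occurs, that $B_i>\hat a_i+\delta x$ for all $i\in C$, and that the sizes in $C$ are distinct. The last condition removes probability $o(\Fb(x)^{k+1})$, because $\sup_{z>y}\Pr[B=z]=o(\Fb(y))$. The inequality of arithmetic and geometric means, followed by Jensen's inequality, gives
\begin{align*}
\frac{\Pr[E_C]}{\Fb(x)^{k+1}}&\sim\E\prod_{i\in C}\Big(\frac{\hat a_i}x+\delta\Big)^{-\alpha}\\
&\ge\E\Big[\Big(\frac{\hat A}{(k+1)x}+\delta\Big)^{-\alpha(k+1)}\Big]\gtrsim\Big(\frac{1-\rho}{k+1}+\delta\Big)^{-\alpha(k+1)} .
\end{align*}
On $E_C$, blindness implies that no job of $C$ is finished at time $x$. The smallest of them therefore has sojourn time above $(1-\delta)x$, and exactly $k$ of the jobs $0,\dots,m$ are larger. The events $E_C$ are disjoint, so stationarity yields
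\[
(m+1)P_k^{(m)}\big((1-\delta)x\big)\ge\sum_C\Pr[E_C].
\]
There are $\binom{m+1}{k+1}=\frac{m+1}{k+1}\binom mk$ sets $C$, and letting $\delta\downarrow0$ proves the lower bound. PS and FBPS are blind, and by \eqref{eq:ps} they are fully admissible and attain it. \qed

\section{Conclusion}\label{s:con}

For a fixed window, comparison scheduling has the best conditional tail constants among admissible policies, and it strictly improves on SRPT for every class of medium size jobs. SRPT is optimal once all windows must be protected. Under that requirement, its advantage over blind scheduling depends on how medium size jobs are defined. The advantage disappears when jobs are compared with earlier arrivals only. For regularly varying sizes and a randomly placed window, it is exactly a factor $k+1$ in the rate. These statements concern tail asymptotics, and they do not affect the optimality of SRPT for the mean sojourn time.

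Two questions about blind scheduling with a fixed window remain open. We have no closed form for $\rho_k^*$, and we do not know whether one blind policy can attain the rates $1-\rho_k^*$ for all $k$ simultaneously.

\section*{Appendix}

\subsubsection*{Proof of Lemma \ref{l:count}}

Let $N$ be the number of indices $1\le j\le\lambda x$ with $B_{i-j}>\epsilon x$. Shift the $j$th term of $\Delta_x$ by $-j$. By stationarity, for any integer $L\ge1$,
\[
\E[\Delta_x;B_i>\epsilon x]=\E[N;\ V>\gamma x,\ 0\in J]\le L\,\Pr[V>\gamma x,\ 0\in J]+\E[N;N>L].
\]
The first term is $O(\Fb(x)^{k+1})$ by \eqref{eq:potter}. The variable $N$ is binomial with mean $O(x^{1-\theta})$, and
\[
\E[N;N>L]\le\E[N(N-1)\cdots(N-L)]\le(\E N)^{L+1}.
\]
This is $o(\Fb(x)^{k+1})$ when $L$ is large enough. \qed

\subsubsection*{Proof of Lemma \ref{l:trunc}}

The sum is nondecreasing in $u$. So it suffices to show that, for each $u\in\{x,x+1,\dots\}$, it exceeds $(\rho_Y+\delta/2)u$ with probability at most $Hu^{-p-1}$. Choose $\eta>0$ with $(\nu+3\eta)\E Y_0+\eta\le\rho_Y+\delta/2$. By the Chernoff bound for the lower tail of a sum of nonnegative i.i.d.\ variables, outside an event of probability exponentially small in $u$, all indices in the sum lie in
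\[
[-\nu(u-x)-\eta u,\ \nu x+\eta u].
\]
For large $x$ this interval contains at most $(\nu+3\eta)u$ integers. Split them into residue classes modulo $w+1$. Within a class, the variables $Y_i\wedge\epsilon u$ are independent and bounded by $b=\epsilon u$, and their variances add up to at most $v=Hub^{2-\theta}$. The inequality of \cite{Ben62} implies that such a sum exceeds its mean by $z$ with probability at most $(ev/(bz))^{z/b}$. For $z=\eta u/(w+1)$, this bound is at most
\[
\big(Hu^{1-\theta}\big)^{\eta/((w+1)\epsilon)},
\]
which is $O(u^{-p-1})$ for small $\epsilon$. Adding over the residue classes proves the claim. \qed

\subsubsection*{Proof of Lemma \ref{l:small}}

Let $\delta=(1-\rho_Y-\rho_Z)/5$, and consider the following three events.
\begin{enumerate}
\item[(a)] For both $\{Y_i\}$ and $\{Z_i\}$, the event in Lemma~\ref{l:trunc} does not occur.
\item[(b)] $Z_i\le\epsilon\max(x,x-t_i)$ whenever $t_i\le x$.
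\item[(c)] At most $L$ indices satisfy $t_i\le-\delta x$ and $Y_i\ge\epsilon\delta|t_i|/2$.
\end{enumerate}
For small $\epsilon$, event (a) fails with probability $O(x^{-p})$. An index that violates (b) has $Z_i>\epsilon x$ and $|t_i|\le Z_i/\epsilon$. The mean number of epochs in $[-y,y]$ is at most $H(1+y)$, so (b) fails with probability $O(\E[Z_0;Z_0>\epsilon x])$.

For (c), note that $|t_{-i}|\ge i/(2\nu)$ for all $i\ge x$, except with exponentially small probability. Given such epochs, the mean number of indices counted in (c) is at most
\[
\mu=H\Big(x\cdot x^{-\theta}+\sum_{i\ge x}i^{-\theta}\Big)=O(x^{1-\theta}).
\]
By independence, a residue class modulo $w+1$ contains $L'$ or more of them with probability at most $\mu^{L'}$. Hence (c) fails with probability $O(x^{-p})$ for some $L$ that does not depend on $\epsilon$. We take $\epsilon$ so small that also $(L+1)\epsilon\le\delta$.

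It remains to show that the event in the lemma is incompatible with (a)--(c). Suppose that all four occur.

\emph{Urgent work.} By (a) and (b), the urgent work arriving in $[x-u,x]$ is at most $(\rho_Z+\delta)u$ for every $u\ge x$. The same bound holds for the time spent on urgent work in this interval. Indeed, if an urgent busy period covers $x-u$ and starts at $x-u'$, that time is at most $(\rho_Z+\delta)u'-(u'-u)\le(\rho_Z+\delta)u$.

\emph{Choice of an interval.} We claim that there is $s\le0$ with the following properties, where $u=x-s$.
\begin{enumerate}
\item[1)] Some task is present throughout $[s,x]$.
\item[2)] No task receives more than $\epsilon u$ units of service in $[s,x]$.
\item[3)] With at most one exception, each task $i$ with $t_i<s$ that is served in $[s,x]$ satisfies $Y_i\ge\epsilon(s-t_i)$.
\end{enumerate}
The maximal intervals used below have finite starting points, since $\rho_Y+\rho_Z<1$.

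For FBPS, let $s$ be the start of the maximal interval containing $[0,x]$ in which some task with attained service below $\epsilon x$ is present. Only such tasks are served in $[s,x]$, and none of them arrived before $s$.

For SRPT, use instead the tasks with remaining size at most $\epsilon x$. Again only such tasks are served in $[s,x]$. At most one of them arrived before $s$, namely the one in service just before $s$.

For PS, let $s_0$ be the start of the maximal interval containing $[0,x]$ in which some task is present. For $s_0\le t\le t'\le x$, let $g(t,t')$ be the integral over $[t,t']$ of the common service rate of the tasks. By assumption $g(0,x)\le\epsilon x$. Let $s$ be the smallest point of $[s_0,0]$ with $g(s,x)\le\epsilon(x-s)$. Then 1) and 2) hold. If task $i$ arrived before $s$ and is present at $s$, then $s_0\le t_i<s$, and the minimality of $s$ gives
\[
Y_i\ge g(t_i,s)=g(t_i,x)-g(s,x)>\epsilon(s-t_i).
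\]
This proves the claim.

\emph{Counting the work.} By 2) and (a), the tasks arriving in $[s-\delta u,x]$ receive at most $(\rho_Y+\delta)(1+\delta)u$ units of service in $[s,x]$. An older task has $t_i\le-\delta x$ and $|t_i|\le(s-t_i)+u\le2(s-t_i)/\delta$. By 3) and (c), at most $L+1$ older tasks are served. The server is busy throughout $[s,x]$, so
\[
u\le(\rho_Z+\delta)u+(\rho_Y+\delta)(1+\delta)u+(L+1)\epsilon u\le(\rho_Y+\rho_Z+4\delta)u<u,
\]
a contradiction. \qed

\subsubsection*{Proof of Lemma \ref{l:miss}}

Choose $K$, and then $\eta>0$ by dominated convergence, so that
\begin{equation}\label{eq:choice}
\E\Big[B_0;\max_{-m\le j\le0}B_j>K\Big]+m\,\E[u_0(B)-u_\eta(B)]\le\delta .
\end{equation}
Let $s_i$ be the service that job $i$ has received when the screening stops. Given everything observed by then, the sizes of the unfinished jobs are independent, and $B_i$ is distributed as $B$ conditioned on $B>s_i$. For an unfinished job $i>m$, let $z_i$ be the $k$th largest size among its predecessors, with the unfinished ones counted as infinite; put $z_i=\infty$ if $k=0$. Then $z_i$ is known, and $\kappa_i\ge k$ requires $B_i<z_i$.

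Extend the screening as follows. If $z_i<\infty$ and $s_i\ge u_\eta(z_i)$, serve job $i$ until it finishes or has attained $u_0(z_i)$. Otherwise, finish job $i$. The extended screening almost surely has no misses, so its expected cost is at least $b_k(n)$.

A job of the first kind adds at most $\sum_{j=1}^m(u_0(B_{i-j})-u_\eta(B_{i-j}))$ to the cost. A job of the second kind adds at most $B_i$. Call the latter \emph{suspect} if $s_i\le K$ and $z_i\in[0,K]\cup\{\infty\}$; this is the case whenever $B_{i-m},\dots,B_i$ are all at most $K$. By \eqref{eq:choice}, the expected additional cost is at most $\delta n$ plus $K$ times the expected number of suspects.

Choose $K'$ with $\Pr[K<B\le K']>0$. A suspect is a miss of the original screening if all its unfinished predecessors exceed $K'$ and
\[
B_i\in(s_i,z_i)\ \text{ when }z_i\le K,\qquad B_i\in(K,K']\ \text{ when }z_i=\infty .
\]
In the first case $s_i<u_\eta(z_i)$, so $\Pr[s_i<B<z_i]>\eta$. Given the observations, each suspect is therefore a miss with probability at least $c=\min(\eta,\Pr[K<B\le K'])\,\Fb(K')^m$. The lemma follows with $H=K/c$. \qed

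\subsubsection*{Proof of Lemma \ref{l:cluster}}

Fix $\gamma\in(0,1/2)$ and let $n=\lfloor(1-2\gamma)\lambda x\rfloor$. The modified system, stopped at time $x$, defines a screening of the jobs $m+1,\dots,n$. Its randomization consists of the seed, the arrival times and the other sizes. Its cost is at most $x-\hat A$. Let $\hat\Delta$ be its number of misses, which does not involve the original sizes in $C$.

If $B_i>x$ for all $i\in C$, the true and modified schedules agree up to time $x$. If also $T_n\le(1-\gamma)x$, then $\hat\Delta\le\Delta_x$, where $\Delta_x$ is defined in Lemma~\ref{l:count} for $J=\{j:\kappa_j\ge k\}$. By independence and that lemma, for any $i\in C$,
\[
\Fb(x)^{k+1}\,\E[\hat\Delta;\ T_n\le(1-\gamma)x]\le\E[\Delta_x;\ B_i>x]=O\big(\Fb(x)^{k+1}\big).
\]
Since $\hat\Delta\le n$ and $\Pr[T_n>(1-\gamma)x]\to0$, we get $\E\hat\Delta=o(x)$. Lemma~\ref{l:miss} now gives, for every $\delta>0$,
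\[
x-\E\hat A\ge b_k(n-m)-\delta n-o(x).
\]
Divide by $x$, let $x\to\infty$, and then let $\delta$ and $\gamma$ tend to zero. \qed

\end{document}
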